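# Monte Carlo Prediction with Gaussian Kernel Means: Lower Bounds and Nonlinear Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The prediction step of the kernel Monte Carlo filter keeps the convergence rate of its input when the transition satisfies an RKHS smoothness condition. We ask how far this guarantee extends for a Gaussian kernel of fixed bandwidth on $\mathbb R^d$. For every continuous non-affine drift and every additive noise law, an input error of order $n^{-1/2}$ can become $\exp(-O(\sqrt{\log n}\log\log n))$ for infinitely many $n$. This order is sharp for the class. On a cube, with additive Gaussian noise, a polynomial drift of degree $D\ge1$ divides the worst-case exponent by exactly $D$. Other kinds of noise behave differently. We classify the non-exploding diffusions with continuous coefficients that amplify kernel mean errors by at most $e^{\lambda t}$ in time $t$, for some $\lambda$. Non-affine drifts occur exactly when $d\ge3$. They include the Lorenz systems with suitable rotational and additive noise.

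## 1 Introduction

The kernel Monte Carlo filter (Kanagawa et al., 2013) represents a state distribution by a weighted sample in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. To predict the next state, it moves each point with the transition model and retains the weights, which may be negative. Theorem 1 of that paper shows that this step keeps the convergence rate, provided that the squared weights are small and

$$\theta(x,x'):=\iint k(y,y')\,p(dy|x)\,p(dy'|x')\quad\text{belongs to }\mathcal H\otimes\mathcal H. \tag{1}$$

The authors suggest that (1) might be relaxed to Sobolev or Besov smoothness.

**Gaussian Kernels.** The experiments in that paper use Gaussian kernels on the states, and for these kernels a relaxation is needed. We show that (1) fails for every transition on $\mathbb R^d$ with at most linear growth. Results on Koopman operators imply that certain linear stochastic systems keep the rate anyway, and that nonlinear deterministic systems do not (Section 5). This leaves open the case for which the filter was designed, namely nonlinear dynamics with noise.

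**Contributions.** The bandwidth is fixed throughout. We obtain a negative and a positive answer.

First, additive noise and conditionally Gaussian noise do not help. On $\mathbb R^d$, every nonlinear model of either kind with continuous coefficients loses all polynomial rates in the worst case, however smooth it is (Theorem 1). On a cube, a polynomial rate survives only for polynomial drifts with state-independent noise. We find its exact exponent when the noise is Gaussian (Theorem 2).

Second, rotational noise does help. Theorem 3 gives necessary and sufficient conditions for a non-exploding diffusion with continuous coefficients to amplify errors by at most $e^{\lambda t}$. The diffusion matrix must be a Killing tensor that dominates the strain of the drift. The drift must be at most quadratic, with a quadratic part that conserves energy and volume. This is the structure of the Lorenz models, which are standard benchmarks in filtering. To our knowledge, these are the first diffusions with non-affine drift known to leave a Gaussian RKHS invariant.

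Section 2 identifies the condition under which rates are preserved. Section 3 gives the lower bounds and Section 4 the classification. Section 5 discusses related work, and Section 6 gives examples. Proofs are in the appendices.

## 2 RKHS Embeddings

**Kernel Mean.** Let $k(x,x')=\exp(-|x-x'|^2/2\sigma^2)$ on $\mathbb R^d$, with RKHS $\mathcal H$. A finite signed measure $\mu$ has kernel mean $m_\mu=\int k(\cdot,x)\,d\mu(x)$. With $\hat\mu(\omega)=\int e^{i\omega\cdot x}d\mu(x)$ and $\Lambda=\mathcal N(0,\sigma^{-2}I)$, we have

$$\|\mu\|_k^2:=\|m_\mu\|_{\mathcal H}^2=\int|\hat\mu|^2\,d\Lambda .$$

For a transition $p$ on $\mathbb R^d$, write $\mu p=\int p(\cdot|x)\,d\mu(x)$ and $pf(x)=\int f(y)\,p(dy|x)$.

**Prediction Step.** Let $\hat m=\sum_{i=1}^n\alpha_ik(\cdot,X_i)$ estimate $m_P$, with

$$\mathbb E\|\hat m-m_P\|_{\mathcal H}^2=O(n^{-2b}),\qquad \mathbb E\sum_i\alpha_i^2=O(n^{-2c}),\qquad 0<b\le c\le\tfrac12. \tag{2}$$

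The prediction step draws $Y_i\sim p(\cdot|X_i)$ independently and returns $\hat m^+=\sum_i\alpha_ik(\cdot,Y_i)$. Under (1) and (2), Kanagawa et al. (2013) prove

$$\mathbb E\|\hat m^+-m_{Pp}\|_{\mathcal H}^2=O(n^{-2b}). \tag{3}$$

**Gain.** Define $\Gamma(p)=\sup\|\mu p\|_k/\|\mu\|_k$, where $\mu$ ranges over nonzero finitely supported signed measures. The following elementary fact connects (3) with operator theory.

**Proposition 1.** *Fix $b,c$ as in (2). The following are equivalent:*

1. *(3) holds for every $P$ and every estimator satisfying (2).*
2. *$\Gamma(p)<\infty$.*
3. *$pf\in\mathcal H$ for every $f\in\mathcal H$.*

*In that case $\Gamma(p)$ is the norm of $f\mapsto pf$, and*

$$\mathbb E\|\hat m^+-m_{Pp}\|_{\mathcal H}^2\le\Gamma(p)^2\,\mathbb E\|\hat m-m_P\|_{\mathcal H}^2+\mathbb E\sum_i\alpha_i^2. \tag{4}$$

We call such a transition *rate-preserving*. Condition (1) is much more restrictive.

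**Proposition 2.** *If $\int|y|\,p(dy|x)\le C(1+|x|)$ for all $x\in\mathbb R^d$, then (1) fails.*

## 3 Monte Carlo with Additive or Gaussian Noise

Let $F:\mathbb R^d\to\mathbb R^d$ and the positive semidefinite matrix function $\Sigma$ be continuous. We consider two models:

- **(A)** $Y=F(x)+\xi$, where $\xi$ has an arbitrary law that does not depend on $x$. Here we set $\Sigma=0$.
- **(G)** $Y\sim\mathcal N(F(x),\Sigma(x))$.

Call the model *linear* if $F$ is affine and $\Sigma$ is constant. Put $h(n)=\sqrt{\log n}\,\log\log n$.

**Theorem 1.** *Let $p$ be of type (A) or (G) and not linear. There is $K<\infty$ with the following properties.*

1. *There are $\varepsilon_j\to0$ and probability measures $P_j,Q_j$ such that*
$$\|P_j-Q_j\|_k\le\varepsilon_j,\qquad \|P_jp-Q_jp\|_k\ge e^{-Kh(1/\varepsilon_j)}.$$
2. *For every $P$ there is an estimator satisfying (2) with $b=c=1/2$ such that, for infinitely many $n$,*
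$$\mathbb E\|\hat m^+-m_{Pp}\|_{\mathcal H}^2\ge e^{-2Kh(n)}.$$

*The order $h$ is sharp. For model (A) with $d=1$ and $F(x)=x+\sin x$, both lower bounds reverse with another constant $K'>0$, for all such pairs and estimators, once $\varepsilon$ is small or $n$ is large.*

Since $e^{-Kh(n)}=n^{-o(1)}$, no polynomial rate survives. Part 1 does not involve Monte Carlo, so it limits every prediction rule whose only information is an $\varepsilon$-accurate kernel mean.

**Bounded State Spaces.** The loss of rate persists when the input distributions stay in a compact cube $\mathcal X$ with nonempty interior. Let $\kappa^*$ be the supremum of those $\kappa\in[0,1]$ for which

$$\|Pp-Qp\|_k\le C_\kappa\|P-Q\|_k^\kappa\quad\text{for all probability measures }P\ne Q\text{ on }\mathcal X. \tag{5}$$

**Theorem 2.** *For $p$ of type (A) or (G), $\kappa^*>0$ if and only if $F$ is a polynomial and $\Sigma$ is constant on $\mathcal X$. In that case, if $F$ has degree $D\ge1$, then $1/D\le\kappa^*\le2/D$ in model (A), and $\kappa^*=1/D$ in model (G).*

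## 4 Monte Carlo with Diffusion Models

By a *diffusion* we mean a time-homogeneous Markov process on $\mathbb R^d$ with continuous, non-exploding paths that solves, from every starting point, the local martingale problem for

$$L=\tfrac12\sum_{i,j}a_{ij}(x)\partial_i\partial_j+\beta(x)\cdot\nabla .$$

We assume only that $a\succeq0$ and $\beta$ are continuous, so degenerate noise is allowed. Let $p_t$ be the transition over time $t$.

**Stability.** Call the diffusion *stable* if $\Gamma(p_t)\le e^{\lambda t}$ for some $\lambda\in\mathbb R$ and all $t\ge0$. Gains are submultiplicative, so this is equivalent to $\Gamma(p_t)\le1+O(t)$ as $t\to0$. It says that the product of the constants in (4) stays bounded when a fixed time interval is cut into many equal steps.

Write $(\operatorname{div}a)_i=\sum_j\partial_ja_{ij}$.

**Theorem 3.** *A diffusion is stable if and only if the following three conditions hold.*

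- **(D1)** *The matrix $a$ is a polynomial of degree at most two, and $u^\top a(x+su)u=u^\top a(x)u$ for all $x,u\in\mathbb R^d$ and $s\in\mathbb R$.*
- **(D2)** *The field $v=\beta-\frac12\operatorname{div}a$ has the form $v(x)=v_0+Ax+B(x)$, where $B$ is homogeneous quadratic and*
$$x\cdot B(x)=0,\qquad\operatorname{div}B=0.$$
- **(D3)** *The strain $S=\frac12(Dv+Dv^\top)$ satisfies $\sigma^2S(x)\preceq a(x)$ for all $x$.*

*In that case $\Gamma(p_t)\le\exp(-\frac t2\operatorname{tr}A)$.*

The identity in (D1) says that $a$ is a *Killing tensor*. Noise made of random translations and rotations has this property. Rotational noise grows with $|x|$, which allows it to dominate the unbounded strain in (D3).

**Corollary 1.** *A stable diffusion has affine drift if $d\le2$, or if $a(x)=o(|x|^2)$ as $|x|\to\infty$. Conversely, let $v$ be any field as in (D2), let $r>0$ and $s\ge0$, and put $J_{ij}=e_ie_j^\top-e_je_i^\top$. The Stratonovich equation*

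$$dX=v(X)\,dt+s\,dW+r\sum_{i<j}J_{ij}X\circ dW_{ij}, \tag{6}$$

*driven by independent Brownian motions, defines a stable diffusion if and only if*

$$s^2\ge\max_{|u|=1}\Big(\sigma^2u^\top Au+\frac{\sigma^4}{4r^2}|B(u)|^2\Big). \tag{7}$$

For any $r,s>0$, condition (7) holds at all sufficiently small bandwidths. The conclusion (3) then holds for every $p_t$, although (1) fails by Proposition 2.

## 5 Related Work

Kanagawa et al. (2016a) add a resampling step to the filter and prove consistency under RKHS smoothness assumptions. Kanagawa et al. (2016b, 2017) give convergence guarantees for weighted samples when the integrand is rougher than a Sobolev RKHS.

By Proposition 1, our question concerns the invariance of $\mathcal H$ under a Koopman operator. For deterministic maps, invariance of the Gaussian RKHS forces the map to be affine (Gonzalez et al., 2021; Ikeda et al., 2022). Carswell et al. (2003) proved the corresponding result for the Fock space. Theorems 1 and 2 take from this work the idea of controlling the dynamics through the growth of entire functions. They add noise and quantify the loss.

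For stochastic systems, Philipp et al. (2023) prove invariance for the Ornstein–Uhlenbeck process. Philipp et al. (2024) treat linear equations with constant matrices under a sufficient Lyapunov-type inequality. These are the closest results to Theorem 3, and (D3) becomes an inequality of that type in the linear case. Theorem 3 does not presuppose linearity, and its conditions are also necessary for stability.

Several ingredients are classical. The passage from approximation rates to analytic continuation is due to Bernstein. The degree bound in Appendix C is a form of the Liouville theorem for nonnegative polyharmonic functions. Killing tensors are known to give operators that commute with the Euclidean Laplacian (Carter, 1977), which motivates Lemma C1. The quadratic fields in (D2) are the Euler-like nonlinearities of Bedrossian et al. (2022). Agazzi et al. (2023) split such models into rotations, like the one in Proposition 3 below.

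## 6 Examples

**Lorenz-63.** Let

$$v(x)=\big(10(x_2-x_1),\ 28x_1-x_2-x_1x_3,\ x_1x_2-\tfrac83x_3\big).$$

Its quadratic part $B=(0,-x_1x_3,x_1x_2)$ satisfies (D2). On the unit sphere, $|B(u)|^2\le1/4$ and $u^\top Au\le15$. Hence (6) has $\Gamma(p_t)\le e^{41t/6}$ whenever $s^2\ge15\sigma^2+\sigma^4/(16r^2)$. With $r=0$, no value of $s$ makes it stable.

**Lorenz-96.** Let $d\ge4$ and $v_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+f_0$, with cyclic indices and constant forcing $f_0$. Then (D2) holds with $A=-I$, and $|B(u)|^2\le2$ on the unit sphere. Hence $\Gamma(p_t)\le e^{dt/2}$ whenever $r^2\ge\sigma^2/2$, even with $s=0$.

**Simulation.** One Euler–Maruyama step for (6) is a nonlinear model of type (G). By Theorem 1 it is not rate-preserving for any step size. There are, however, nonlinear rate-preserving transitions that can be sampled directly. The following one is a noisy version of the exact flow of the Lorenz-63 nonlinearity. Let $R_\vartheta$ denote planar rotation by $\vartheta$.

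**Proposition 3.** *Let $\zeta_1,\zeta_2$ be independent standard normal variables, and let $s>0$, $r\ge0$ and $\tau\in\mathbb R$. The transition on $\mathbb R^3$ given by*

$$Y=\big(x_1+s\zeta_1,\ R_{\tau x_1+r\zeta_2}(x_2,x_3)\big)$$

*has gain $1$ if $r^2\ge\tau^2\big(\sigma^2/2+\sigma^4/(4s^2)\big)$, and infinite gain otherwise.*

## 7 Conclusion

For Gaussian kernels on $\mathbb R^d$, the guarantee (3) extends to no nonlinear model of type (A) or (G). It does extend to quadratic systems that conserve energy and volume in their nonlinear part, when the noise is rotational and strong enough. Theorem 3 lists all the stable diffusions.

Two questions remain open here. Our lower bounds range over all estimators allowed by (2), and we do not show that the weights of kernel Bayes' rule attain them. We also do not classify diffusions whose gains are finite but fail to be $1+O(t)$.

## Appendix A. Proofs of Propositions 1 and 2

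*Proof of Proposition 1.* If $\Gamma(p)<\infty$, the map $k(\cdot,x)\mapsto m_{p(\cdot|x)}$ extends to an operator $U$ on $\mathcal H$ of norm $\Gamma(p)$. Then $U^*f=pf$, and $Um_\mu=m_{\mu p}$ for every finite signed $\mu$. Conversely, if $p$ maps $\mathcal H$ into itself, it is bounded by the closed graph theorem, and its adjoint is such an operator $U$.

Given the weights and the $X_i$, the estimator $\hat m^+$ has mean $U\hat m$ and variance at most $\sum_i\alpha_i^2$. This proves (4), and hence (3).

Now suppose $\Gamma(p)=\infty$. Choose finitely supported $\mu_j$ with $\|\mu_j\|_k=1$ and $\|\mu_jp\|_k\ge j$. Let $j(n)\to\infty$ so slowly that, for large $n$, the measure $n^{-b}\mu_{j(n)}$ has total variation at most one and at most $n/4$ atoms. By splitting atoms, write $\delta_0+n^{-b}\mu_{j(n)}$ as $n$ weighted points with $|\alpha_i|\le4/n$. This estimator satisfies (2) for $P=\delta_0$. The bias of $\hat m^+$ has norm at least $j(n)n^{-b}$, so (3) fails. ∎

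*Proof of Proposition 2.* Let $u_R$ be the uniform density on the ball of radius $R\ge1$. By Markov's inequality, $u_Rp$ gives mass at least $1/2$ to a union of $O(R^d)$ disjoint unit cubes. The kernel is bounded below within each cube, so Cauchy–Schwarz gives

$$\langle\theta,R^du_R\otimes u_R\rangle_{L^2}=R^d\|u_Rp\|_k^2\ge c_1>0.$$

The functions $R^du_R\otimes u_R$ have constant $L^2$ norm and tend uniformly to zero, so they tend weakly to zero. Thus $\theta\notin L^2(\mathbb R^{2d})$. But $\mathcal H\otimes\mathcal H$ is the Gaussian RKHS on $\mathbb R^{2d}$, which is contained in $L^2(\mathbb R^{2d})$. ∎

## Appendix B. Proofs of Theorems 1 and 2

Let $\chi$ be the characteristic function of $\xi$ in model (A), and let $\chi=1$ in model (G). Define a continuous map $g:\mathbb R^d\to L^2(\Lambda)$ by

$$g(x)(\omega)=\chi(\omega)\exp\big(i\omega\cdot F(x)-\tfrac12\omega^\top\Sigma(x)\omega\big). \tag{B1}$$

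Then $\|g(x)\|\le1$ and $\|\mu p\|_k=\|\int g\,d\mu\|$.

**Lemma B1.** *Let $\mathcal X$ be a cube or $\mathbb R^d$. Suppose that $g$ agrees on $\mathcal X$ with an entire function $G:\mathbb C^d\to L^2(\Lambda)$. Then $\Sigma$ is constant on $\mathcal X$, and $F|_{\mathcal X}$ has an entire extension with*

$$|\operatorname{Im}F(z)|\le C(1+\log^+\|G(z)\|).$$

*In model (G), the left side may be squared.*

*Proof.* The Taylor series of $G$ converges absolutely in $L^2(\Lambda)$, hence in $L^1(\Lambda)$, on every polydisc. For almost every $\omega$ it therefore defines a scalar entire function $G(\cdot,\omega)$. Outside a null set of $\omega$, this function equals (B1) at the rational points of $\mathcal X$, and hence on all of $\mathcal X$.

Choose $\rho>0$ such that $|\chi|\ge1/2$ on $\{|\omega|\le\rho\}$. On this ball put $E_\omega=G(\cdot,\omega)/\chi(\omega)$. For almost every such $\omega$ and every integer $\ell\ge1$,

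$$E_\omega E_{-\omega}=(E_{\omega/\ell}E_{-\omega/\ell})^{\ell^2}$$

holds on $\mathcal X$, and hence on $\mathbb C^d$. A zero of the left side would have infinite order, so $E_\omega$ has no zeros. It has an entire logarithm, which by continuity can be chosen equal to $i\omega\cdot F-\frac12\omega^\top\Sigma\omega$ on $\mathcal X$. The real and imaginary parts of this function on $\mathcal X$ also have entire extensions. Varying $\omega$ shows that $F$ and $\Sigma$ extend to entire functions.

By the identity theorem, (B1) now describes $G$ on $\mathbb C^d$, so

$$\|G(z)\|^2=\int|\chi(\omega)|^2\exp\big(-2\omega\cdot\operatorname{Im}F(z)-\omega^\top\operatorname{Re}\Sigma(z)\,\omega\big)\,d\Lambda(\omega). \tag{B2}$$

In model (A), restrict the integral to $|\omega|\le\rho$ and $-\omega\cdot\operatorname{Im}F\ge\rho|\operatorname{Im}F|/2$. This gives $\|G\|^2\ge c_1e^{\rho|\operatorname{Im}F|}$.

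In model (G), finiteness of (B2) forces $\operatorname{Re}\Sigma(z)\succ-\sigma^2I/2$. A harmonic function that is bounded below is constant, so $\Sigma$ is constant. Then (B2) equals $c_1\exp\big(\operatorname{Im}F^\top(\Sigma+\sigma^2I/2)^{-1}\operatorname{Im}F\big)$. ∎

We use two standard facts about functions of exponential type (Boas, 1954). A bounded function $f$ with spectrum in the ball of radius $R$ extends to an entire function with $\|f(x+iy)\|\le e^{R|y|}\sup\|f\|$. An entire function on $\mathbb C$ of exponential type at most $\eta$ that is bounded on $\mathbb R$ satisfies Bernstein's inequality $\sup_{\mathbb R}|f'|\le\eta\sup_{\mathbb R}|f|$.

*Proof of Theorem 1.* **Part 1.** Suppose that it fails for every $K$. Then for every $K$ and all sufficiently small $\varepsilon$,

$$\|P-Q\|_k\le\varepsilon\quad\Longrightarrow\quad\|Pp-Qp\|_k\le e^{-Kh(1/\varepsilon)}. \tag{B3}$$

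Take a smooth even cutoff $0\le\psi\le1$ that equals one for $|\omega|\le1$ and zero for $|\omega|\ge2$. Define $\phi_j$ by $\hat\phi_0=\psi$ and $\hat\phi_j=\psi(2^{-j}\cdot)-\psi(2^{1-j}\cdot)$.

For $j\ge1$, the function $\phi_j$ is real, has integral zero, and has $L^1$ norm independent of $j$. Each translate is therefore a fixed multiple of a difference of two probability densities. Its Fourier transform vanishes on $|\omega|\le2^{j-1}$, so its $k$-norm is at most $e^{-c_14^j}$ for large $j$. Since $h(e^{c_14^j})\asymp j2^j$, (B3) gives

$$\sup_x\|g*\phi_j(x)\|\le C_Ke^{-Kj2^j}\quad\text{for every }K.$$

Consequently $g=\sum_{j\ge0}g*\phi_j$ has an entire extension with

$$\|G(x+iy)\|\le C_K\sum_{j\ge0}\exp\big(2^j(2|y|-Kj)\big).$$

Put $J=(2|y|+1)/K$. The terms with $j>J$ sum to at most one, and the others to at most $(J+1)\exp(2|y|2^J)$. As $K$ is arbitrary, $\log^+\|G(x+iy)\|\le C_\eta e^{\eta|y|}$ for every $\eta>0$.

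By Lemma B1, $\Sigma$ is constant and $|\operatorname{Im}F|$ obeys a bound of the same form. So does $|DF|$, by the gradient estimate for harmonic functions and the Cauchy–Riemann equations. Thus $DF$ is bounded on $\mathbb R^d$ and has exponential type zero in each variable. Bernstein's inequality makes it constant. The model is then linear, a contradiction.

**Part 2.** Pass to a subsequence so that the integers $n_j=3\lfloor\varepsilon_j^{-2}\rfloor$ increase. For $n=n_j$, draw $n/3$ independent points from each of $P,P_j,Q_j$, with weights $3/n,3/n,-3/n$ respectively. Then $\sum_i\alpha_i^2=9/n$, and the mean squared error is at most $\varepsilon_j^2+9/n\le12/n$.

The bias of $\hat m^+$ is $m_{P_jp}-m_{Q_jp}$. Since $n_j\ge1/\varepsilon_j$ for large $j$, its norm is at least $e^{-Kh(n_j)}$. For all other $n$, use the empirical mean of a sample from $P$.

**Sharpness.** Let $F(x)=x+\sin x$. The expansion $e^{i\omega\sin x}=\sum_\ell J_\ell(\omega)e^{i\ell x}$ in Bessel functions gives

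$$|\widehat{\mu p}(\omega)|\le\sum_{\ell\in\mathbb Z}|J_\ell(\omega)|\,|\hat\mu(\omega+\ell)|,\qquad |J_\ell(\omega)|\le\min\Big(1,\frac{|\omega|^{|\ell|}}{|\ell|!}\Big).$$

We bound the $L^2(\Lambda)$ norm in three pieces.

- The region $|\omega|>R$ contributes at most $\Lambda(|\omega|>R)^{1/2}\|\mu\|_{TV}$.
- On $|\omega|\le R$, a term with $|\ell|\le R$ contributes at most $e^{\sigma^2R^2}\|\mu\|_k$, by comparing the density of $\Lambda$ at $\omega$ and $\omega+\ell$.
- A term with $|\ell|>R$ contributes at most $(\sqrt2/\sigma)^{|\ell|}(|\ell|!)^{-1/2}\|\mu\|_{TV}$, by the Gaussian moment formula.

Hence, for large $R$,

$$\|\mu p\|_k\le3Re^{\sigma^2R^2}\|\mu\|_k+e^{-(R\log R)/4}\|\mu\|_{TV}.$$

Taking $\sigma^2R^2=\frac12\log(1/\varepsilon)$ reverses Part 1. For Part 2, take $\varepsilon=n^{-1/2}$ and $\mu=\sum_i\alpha_i\delta_{X_i}-P$. Then $\mathbb E\|\mu\|_{TV}^2\le2+2n\,\mathbb E\sum_i\alpha_i^2=O(1)$, and the sampling variance is $O(1/n)$. ∎

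*Proof of Theorem 2.* By translating, and rescaling $\sigma$, assume $\mathcal X=[-1,1]^d$. For a multi-index $\nu$, write $\ell=|\nu|$.

Suppose (5) holds with $\kappa>0$. Let $T_\nu$ be the product Chebyshev polynomial, and let $\mu_\nu$ be $T_\nu$ times the product arcsine law. This measure annihilates polynomials of degree less than $\ell$. Hence $|\hat\mu_\nu(\omega)|\le(\sqrt d\,|\omega|)^\ell/\ell!$ and $\|\mu_\nu\|_k\le C^\ell(\ell!)^{-1/2}$.

For $\ell\ge1$, $\mu_\nu$ has mass zero and total variation at most one, so it is a difference of two probability measures on $\mathcal X$. By (5), the Chebyshev coefficients of $g$ have norm at most $C^{\ell+1}(\ell!)^{-\kappa/2}$. Since $|T_\nu(z)|\le(1+2|z|)^\ell$, the Chebyshev series defines an entire extension with

$$\log^+\|G(z)\|\le C(1+|z|)^{2/\kappa}.$$

By Lemma B1 and Liouville's theorem, $\Sigma$ is constant and $F$ is a polynomial on $\mathcal X$. Its degree is at most $2/\kappa$ in model (A), and at most $1/\kappa$ in model (G).

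Conversely, let $\Sigma$ be constant and let $F$ have degree at most $D$, with $D\ge1$. By (B2), the entire function $e^{z\cdot z/2\sigma^2}G(z)=\sum_\nu G_\nu z^\nu$ has norm at most $\exp(C(1+|z|)^{2D})$. Cauchy's estimate gives $\|G_\nu\|\le C^{\ell+1}(\ell!)^{-1/(2D)}$.

The function $f_\nu=x^\nu e^{-|x|^2/2\sigma^2}$ has RKHS norm $\sigma^\ell\sqrt{\nu!}$ and is bounded by one on $\mathcal X$. For $\mu=P-Q$, it follows that $|\int f_\nu\,d\mu|\le2(\sigma^\ell\sqrt{\ell!}\,\|\mu\|_k)^\kappa$. Therefore

$$\|\mu p\|_k\le\|\mu\|_k^\kappa\sum_\nu C^{\ell+1}(\ell!)^{\kappa/2-1/(2D)},$$

and the series converges for every $\kappa<1/D$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

For Theorem 3 we replace $X$ by $X/\sigma$ and assume $\sigma=1$. Let $\mathcal L=L_x+L_{x'}$ be the generator of two independent copies, and put $u=x-x'$. Direct differentiation gives

$$\frac{\mathcal Lk}{k}=-u\cdot(\beta(x)-\beta(x'))+\tfrac12u^\top(a(x)+a(x'))u-\tfrac12\operatorname{tr}(a(x)+a(x')). \tag{C1}$$

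Set $\gamma_x(w)=(2/\pi)^{d/4}e^{-|w-x|^2}$, so that $k(x,x')=\int\gamma_x\gamma_{x'}\,dw$. For polynomial coefficients, $a_j$ and $\beta_j$ denote the homogeneous parts of degree $j$.

**Lemma C1.** *Assume (D1), and let $v=v_0+Ax+B(x)$, where $B$ is homogeneous quadratic and $x\cdot B(x)=0$. With $M=a-S$,*

$$\mathcal Lk(x,x')=-\int\big(\nabla\gamma_x^\top M\,\nabla\gamma_{x'}+(\operatorname{div}v)\,\gamma_x\gamma_{x'}\big)\,dw. \tag{C2}$$

*Proof.* By (D1), $u^\top a_2(u)u=0$. Since $a_2\succeq0$, this gives $a_2(u)u=0$. Put $T=\operatorname{tr}a_2(u)$. Taking the divergence and the Laplacian of the identity $a_2(u)u=0$ yields

$$u\cdot\operatorname{div}a_2(u)=-T,\qquad u^\top(\Delta a)u=2T.$$

Let $x_0=(x+x')/2$. As $\beta$ is quadratic, the first term of (C1) equals $-u^\top D\beta(x_0)u=-u^\top S(x_0)u+T/2$. The second equals $u^\top a(x_0)u$ by (D1). The third equals $-\operatorname{tr}a(x_0)-T/4$. Thus

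$$\mathcal Lk/k=u^\top M(x_0)u-\operatorname{tr}a(x_0)+T/4.$$

Next, $\gamma_x\gamma_{x'}/k(x,x')$ is the density of $x_0+\zeta$, where $\zeta\sim\mathcal N(0,I/4)$. The right side of (C2), divided by $k$, is therefore

$$\mathbb E\big[u^\top M(x_0+\zeta)u-4\zeta^\top M(x_0+\zeta)\zeta\big]-\operatorname{div}v(x_0).$$

The first term has expectation $u^\top M(x_0)u+\frac18u^\top(\Delta a)u$. Since $\zeta^\top DB(\zeta)\zeta=2\zeta\cdot B(\zeta)=0$, the matrix $M$ also satisfies the identity in (D1). The second term thus has expectation $-\operatorname{tr}M(x_0)$. Finally $\operatorname{tr}S=\operatorname{div}v$, so the two sides agree. ∎

*Proof of Theorem 3, sufficiency.* Put $\lambda=-\frac12\operatorname{tr}A$. Since $x\cdot B(x)=0$, we have $L(1+|x|^2)\le C(1+|x|^2)$, and so

$$\mathbb E_x|X_t|^2\le e^{Ct}(1+|x|^2).$$

Also $|\mathcal Lk|\le C(1+|x|^2+|x'|^2)$. Dynkin's formula therefore applies to $k$ evaluated at two independent copies.

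Let $\mu$ be finitely supported, and put $\psi_t=\int\gamma_x\,d(\mu p_t)(x)$. By Lemma C1 and (D3), for almost every $t$,

$$\frac d{dt}\|\mu p_t\|_k^2=2\lambda\|\mu p_t\|_k^2-\int\nabla\psi_t^\top M\,\nabla\psi_t\,dw\le2\lambda\|\mu p_t\|_k^2.$$

Hence $\Gamma(p_t)\le e^{\lambda t}$. ∎

*Proof of Theorem 3, necessity.* Assume $\Gamma(p_t)\le e^{\lambda t}$ for all $t$.

**Step 1: a positive definite kernel.** The coefficients are locally bounded, so the probability of leaving the unit ball around the starting point by time $t$ is $O(t^2)$. Dynkin's formula, stopped at this exit, gives $(p_tf-f)/t\to Lf$ pointwise for every bounded $f\in C^2$. The same holds for two independent copies. Differentiating $\|\mu p_t\|_k^2\le e^{2\lambda t}\|\mu\|_k^2$ at $t=0$ shows that

$$N:=2\lambda k-\mathcal Lk$$

is a positive definite kernel.

**Step 2: the coefficients are entire.** By Proposition 1, $(p_t)$ is a semigroup on $\mathcal H$. As $t\to0$, $p_tf\to f$ pointwise with bounded norms, hence weakly. The convergence is strong because $\limsup\|p_tf\|_{\mathcal H}\le\|f\|_{\mathcal H}$. The generator therefore has a dense domain $\mathcal D$, and by Step 1, $Lf\in\mathcal H$ for $f\in\mathcal D$.

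Every function in $\mathcal H$ extends to an entire function. Fix $z\in\mathbb C^d$. The functionals $f\mapsto\partial^\nu f(z)$ with $1\le|\nu|\le2$ are continuous. They are linearly independent over $\mathbb C$, because $\mathcal H$ contains every polynomial times $e^{-|x|^2/2}$. We can thus choose functions $f_j\in\mathcal D$ such that the entire function $W=\det(\partial^\nu f_j)$ is nonzero at $z$.

Apply Cramer's rule to the equations defining $Lf_j$. Each coefficient of $L$, multiplied by $W$, agrees on $\mathbb R^d$ with an entire function $V$. Two such pairs, obtained from different points $z$, satisfy $VW'=V'W$ on $\mathbb R^d$, and hence on $\mathbb C^d$. The quotients $V/W$ therefore patch together to an entire extension of the coefficient.

**Step 3: the coefficients are polynomials.** The kernel $N$ is now entire. Its matrix of Taylor coefficients at the origin is positive semidefinite, since derivatives are limits of finite differences. Hence $N(z,\bar z)\ge0$. As $k(z,\bar z)>0$, the entire function $q=N/k$ satisfies $q(z,\bar z)\ge0$.

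Let $q_{ij}$ be the part of $q$ of degree $i$ in $x$ and $j$ in $x'$. Each summand in (C1) is at most quadratic in one of the two variables, so $q_{ij}=0$ when $\min(i,j)\ge3$. Fix $z$. For $\ell\ge0$, the $\ell$-th Fourier coefficient of the nonnegative function $\vartheta\mapsto q(Re^{i\vartheta}z,Re^{-i\vartheta}\bar z)$ is

$$\sum_{j=0}^2R^{\ell+2j}q_{\ell+j,j}(z,\bar z).$$

Its modulus is at most the zeroth coefficient, which is $O(R^4)$ as $R\to\infty$. Together with symmetry, this gives $q_{ij}(z,\bar z)=0$ whenever $i+j>4$. Since $z$ is arbitrary, $q$ is a polynomial of degree at most four.

Differentiating (C1) three times in $x$ and twice in $x'$ shows that the third derivatives of $a$ vanish. Differentiating four times in $x$ and once in $x'$ then shows that the fourth derivatives of $\beta$ vanish.

**Step 4: the Killing identity and conservation of energy.** For $z=x+iy$, (C1) gives

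$$0\le q(z,\bar z)=2\lambda-4y\cdot\operatorname{Im}\beta(z)+4y^\top\operatorname{Re}a(z)\,y+\operatorname{tr}\operatorname{Re}a(z). \tag{C3}$$

The quartic part in $(x,y)$ must be nonnegative, that is,

$$y^\top\big(a_2(x)-D\beta_3(x)\big)y+y\cdot\beta_3(y)-y^\top a_2(y)y\ge0.$$

Setting $x=0$ gives $y\cdot\beta_3(y)\ge y^\top a_2(y)y\ge0$. Scaling $x$ to infinity gives

$$E(x):=a_2(x)-\tfrac12\big(D\beta_3(x)+D\beta_3(x)^\top\big)\succeq0.$$

In particular $x^\top a_2(x)x\ge3x\cdot\beta_3(x)$. The two inequalities force $x^\top a_2(x)x=x\cdot\beta_3(x)=0$.

By positive semidefiniteness, $a_2(x)x=0$ and $E(x)x=0$. Euler's identity gives $D\beta_3(x)x=3\beta_3(x)$, and differentiating $x\cdot\beta_3(x)=0$ gives $D\beta_3(x)^\top x=-\beta_3(x)$. Hence $0=E(x)x=-\beta_3(x)$.

The polynomial $s\mapsto u^\top a(x+su)u$ is nonnegative and has no quadratic term, so it is constant. This is (D1).

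Now put $B=\beta_2$ and set $x=y$ in (C3). By (D1), the result is a nonnegative polynomial of degree at most three, with cubic part $-8y\cdot B(y)$. This part must vanish, so Lemma C1 applies.

**Step 5: strain and volume.** The kernel $N$ is continuous, positive definite and of polynomial growth. Hence $\iint N(x,x')f(x)f(x')\,dx\,dx'\ge0$ for every real Schwartz function $f$. By Lemma C1, $\psi=f*\gamma_0$ satisfies

$$\int\big(\nabla\psi^\top M\,\nabla\psi+(2\lambda+\operatorname{div}v)\psi^2\big)\,dw\ge0. \tag{C4}$$

These $\psi$ include all real functions with smooth, compactly supported Fourier transform. They are dense in the real Schwartz space, so (C4) holds for all real $\psi\in C_c^\infty$.

Add (C4) for $\psi(w)\cos(R\,\omega\cdot w)$ and $\psi(w)\sin(R\,\omega\cdot w)$, divide by $R^2$, and let $R\to\infty$. This gives $\int\psi^2\,\omega^\top M\omega\,dw\ge0$ for all $\psi$ and $\omega$, which is (D3).

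Finally, apply (C4) to $\psi(\cdot/R)$, divide by $R^{d+1}$, and let $R\to\infty$. Since $M$ is at most quadratic, the limit is $\int\psi^2\operatorname{div}B\,dw\ge0$. The linear function $\operatorname{div}B$ is thus nonnegative, hence zero. This completes (D2). ∎

*Proof of Corollary 1.* For $d=1$, $xB(x)=0$ gives $B=0$. For $d=2$, $x\cdot B=0$ gives $B(x)=l(x)J_{12}x$ with $l$ linear. Then $\operatorname{div}B=l(J_{12}x)=0$ forces $l=0$.

In every dimension, differentiating $u\cdot B(u)=0$ in the direction $x$ gives

$$u^\top S(x)u=u^\top Au-x\cdot B(u).$$

If $a=o(|x|^2)$, then $a$ is affine and positive semidefinite, hence constant. Condition (D3) then forces $B=0$.

Equation (6) has $a=s^2I+r^2(|x|^2I-xx^\top)$ and $\beta=v+\frac12\operatorname{div}a$. Its coefficients are locally Lipschitz, and the bound on $L(1+|x|^2)$ excludes explosion. Conditions (D1) and (D2) hold. For $|u|=1$, let $x_\perp$ be the component of $x$ orthogonal to $u$. Since $B(u)\perp u$, condition (D3) reads

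$$s^2+r^2|x_\perp|^2+\sigma^2x_\perp\cdot B(u)\ge\sigma^2u^\top Au.$$

Minimizing over $x_\perp$ gives (7). ∎

## Appendix D. Proof of Proposition 3

*Proof.* Complexify $\mathcal H$ and write it as $\mathcal H_1\otimes\mathcal H_2$, in the variables $x_1$ and $(x_2,x_3)$. Rotations act unitarily on $\mathcal H_2$. This space is therefore the orthogonal sum of the nonzero subspaces

$$\mathcal H_{2,\ell}=\{f_2:\ f_2\circ R_\vartheta=e^{i\ell\vartheta}f_2\text{ for all }\vartheta\},\qquad\ell\in\mathbb Z.$$

For $f_2\in\mathcal H_{2,\ell}$,

$$p(f_1\otimes f_2)(x)=e^{-r^2\ell^2/2}\,e^{i\ell\tau x_1}\,\mathbb E f_1(x_1+s\zeta_1)\;f_2(x_2,x_3).$$

The squared norm in $\mathcal H_1$ is proportional to $\int|\hat f_1(\omega)|^2e^{\sigma^2\omega^2/2}d\omega$. Thus $p$ preserves each block $\mathcal H_1\otimes\mathcal H_{2,\ell}$, and its squared norm there is

$$\sup_\omega\exp\Big(\tfrac{\sigma^2}2\big((\omega+\ell\tau)^2-\omega^2\big)-s^2\omega^2-r^2\ell^2\Big)=\exp\Big(\ell^2\Big(\frac{\sigma^2\tau^2}2+\frac{\sigma^4\tau^2}{4s^2}-r^2\Big)\Big).$$

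The supremum over $\ell$ is one under the stated condition, and infinite otherwise. In the bounded case, the resulting operator agrees with $p$ on all of $\mathcal H$, since convergence in $\mathcal H$ implies uniform convergence. Proposition 1 completes the proof. ∎
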